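\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\AMSD}{\mathtt{AMSD}}
\newcommand{\Collect}{\mathtt{Collect}}
\newcommand{\Push}{\mathtt{Push}}
\newcommand{\Solve}{\mathtt{Solve}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact schedules for reweighted message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a tree, one sweep of {\em Anisotropic Min-Sum Diffusion} (AMSD) solves the MAP problem for all costs.
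We ask when a finite sequence of AMSD updates, fixed before the costs are known, can also be exact on a graph with cycles.
We show that every factor graph has such a sequence, with weights $0,\frac12,1$, that reaches the optimum of the LP relaxation for all Boolean energies whose terms are submodular up to flips of variables.
This covers graph cuts, roof duality and sums of submodular functions, with arbitrary real costs.
No other Boolean term can be added: with any such term, the number of tree-block ascent steps needed for arc consistency is unbounded on a fixed graph.
For pairwise models with three or more labels, an exact sequence exists only on forests.
On our hard instance for a cycle we determine the best convergence rate over all weights, and find that TRW-S attains it.
\end{abstract}

\section{Introduction}

We consider MAP inference in graphical models, that is, minimizing a sum of terms each of which depends on a few discrete variables.
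A widely used approach is block-coordinate ascent on the dual of a linear programming (LP) relaxation.
Examples are {\em Min-Sum Diffusion} (MSD)~\cite{Werner07} and {\em Sequential Tree-Reweighted Message Passing} (TRW-S)~\cite{TRWS}.
These methods stop improving the lower bound when they reach a form of arc consistency called {\em $J$-consistency}.

Kolmogorov~\cite{SRMP} expressed both methods through one operation, {\em Anisotropic MSD} (AMSD).
It collects min-marginals at a node and redistributes them with weights that may change from one call to the next.
His algorithm SRMP alternates between two sets of weights, and on regular graphs it is much faster in experiments than uniform weighting.
On a chain these weights give dynamic programming, which is exact after one pass, while uniform weights generally converge only in the limit.

How much of this exactness survives on graphs with cycles?
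Call a finite list of nodes and weights a {\em schedule}.
Call it {\em exact} for a class of costs if it takes every cost vector of the class to a $J$-consistent vector.
The schedule may depend on the graph but, like a sorting network, it may not depend on the input.
We prove the following.

\begin{itemize}
\item Suppose that the variables are Boolean and that each term becomes submodular after some of its variables are flipped.
Then {\em every} factor graph has an exact schedule, and this schedule reaches the LP optimum (Theorem~\ref{th:main}).
The class contains all Boolean pairwise energies, frustrated or not, and all sums of Boolean submodular functions.

\item This is the largest such class of Boolean terms.
With any other term there is a fixed graph on which the number of steps needed for $J$-consistency is unbounded.
This holds even for steps that update whole trees and are chosen with knowledge of the costs (Theorem~\ref{th:unbounded}).

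\item For pairwise models with $k\ge3$ labels, an exact schedule exists if and only if the graph is a forest.
Every other graph has a single instance on which no finite sequence of AMSD updates reaches $J$-consistency.
On a cycle, the best possible rate for this instance is $\cos(\pi/k)$ per pass, and TRW-S attains it (Theorem~\ref{th:cycle}).
\end{itemize}

Our schedule has polynomial length on graphs of bounded degree and treewidth, but exponential length in general.
It shows what AMSD updates can compute, and is not meant to compete with max-flow solvers.

\paragraph{Related work}
For Boolean pairwise energies and for submodular energies, locally consistent points are known to solve the LP~\cite{KW,Werner07,Werner10,Cooper}; see~\cite{DlaskWerner} for a further class of LPs.
These results do not say when such a point is reached.
Limit points of TRW-S and SRMP are locally consistent~\cite{TRWS,SRMP}.
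Vor\'a\v{c}ek and Werner~\cite{VW} proved that diffusion and max-marginal averaging converge, and that their updates fall below $\varepsilon$ within $O(1/\varepsilon)$ iterations.
An example on which uniform MSD never terminates is given in~\cite{Savchynskyy}.
Our negative results hold for all weights at once.

The closest positive result is that of Tarlow et al.~\cite{Tarlow}, who made max-product exact on Boolean pairwise submodular energies; see also~\cite{Ajanthan} for multiple labels.
Their scheduler searches the residual graph for an augmenting path and computes the damping from its capacity, so both the order and the weights depend on the costs.
Hertrich and Sering~\cite{HS} compute maximum flows by ReLU networks of polynomial size.
Their computation also has no branching, but it uses auxiliary quantities such as widest-path values and is not a sequence of message updates.
The linear analogue of our question is finite-time consensus with stochastic matrices~\cite{HSJ}.

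We use the standard view of Boolean messages as flows in base polytopes~\cite{BH,SoS}, and known closure properties of bisubmodular polytopes~\cite{BC}.

\section{Background and notation}\label{sec:background}

We use the setting of~\cite{SRMP}, restricted to factor graphs.
Each node $i\in V$ has a finite set of labels.
The set of factors $\mathcal F$ consists of all singletons and a family $\mathcal A$ of larger subsets of $V$.
The edges of the factor graph are $J=\{(\alpha,i)\mid i\in\alpha\in\mathcal A\}$.
The energy is $f(x)=\sum_{\gamma\in\mathcal F}\bar\theta_\gamma(x_\gamma)$, with finite real costs.
We write $G$ for the graph on $V$ in which two nodes are adjacent if they share a factor, and $[\cdot]$ for the indicator of a condition.

\paragraph{Reparameterization and consistency}
Messages $m=(m_{\alpha i})$ define a reparameterization $\theta=\bar\theta[m]$ by
\[
\theta_i(x_i)=\bar\theta_i(x_i)+\sum_{\alpha\ni i}m_{\alpha i}(x_i),\qquad
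\theta_\alpha(x_\alpha)=\bar\theta_\alpha(x_\alpha)-\sum_{i\in\alpha}m_{\alpha i}(x_i).
\]
The lower bound is $\Phi(\theta)=\sum_{\gamma}\min\theta_\gamma$.
By duality, its maximum $\Phi^*$ over $m$ equals the value of the basic LP relaxation.
This LP minimizes $\sum_\gamma\langle\bar\theta_\gamma,\mu_\gamma\rangle$ over probability distributions $\mu_\gamma$ such that $\mu_i$ is the marginal of $\mu_\alpha$ for all $(\alpha,i)\in J$.

A vector $\theta$ is {\em $J$-consistent} if there are non-empty sets $R_\gamma\subseteq\argmin\theta_\gamma$ such that $R_\alpha$ projects onto $R_i$ for all $(\alpha,i)\in J$.
Every maximizer of $\Phi$ is $J$-consistent: by complementary slackness, one can take the supports of an optimal $\mu$.

\paragraph{Updates}
Let $\omega$ be a probability distribution on $\{i\}\cup\{(\alpha,i)\in J\}$.
The update $\AMSD(i,\omega)$ has two steps.
\begin{enumerate}
\item For each $(\alpha,i)\in J$, compute the min-marginal $\delta_{\alpha i}(a)=\min\{\theta_\alpha(x_\alpha)\mid x_i=a\}$, subtract it from $\theta_\alpha$ and add it to $\theta_i$. Call the resulting unary term $\widehat\theta_i$.
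\item Add $\omega_{\alpha i}\widehat\theta_i$ to $\theta_\alpha$ for each $(\alpha,i)\in J$, and set $\theta_i:=\omega_i\widehat\theta_i$.
\end{enumerate}
As in SRMP, the update collects from all factors containing $i$.
It never decreases $\Phi$~\cite[Proposition~1]{SRMP}.
We write $\Collect(i)$ for the update with $\omega_i=1$.

Moving a constant from one factor to another changes neither $\Phi$ nor any set of minimizers, and affects later updates only by moves of the same kind.
We identify vectors that differ by such moves.

\begin{definition}
A {\em schedule} is a finite sequence of pairs $(i,\omega)$.
It is {\em exact} for a class of cost vectors if, for each $\bar\theta$ in the class, applying the updates $\AMSD(i,\omega)$ in order gives a $J$-consistent vector.
\end{definition}

If the factor graph is a forest, dynamic programming is an exact schedule for all costs.
It visits the nodes from the leaves to the roots, gives weight $1$ to the parent factor, and ends with $\Collect$ at each root.

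\section{An exact schedule for Boolean energies}\label{sec:main}

In this section all labels are in $\{0,1\}$.
A function $g$ is {\em submodular} if $g(x\wedge x')+g(x\vee x')\le g(x)+g(x')$ for all $x,x'$.
It is {\em flip-submodular} if it becomes submodular after $x_i$ is replaced by $1-x_i$ for some of its variables.
Every function of two Boolean variables is flip-submodular.
Different factors may need different flips of the same variable, and the schedule will not know the flips.

The {\em tree-depth} of the empty graph is $0$.
That of a disconnected graph is the maximum over its components.
That of a connected graph is one plus the smallest tree-depth obtainable by deleting a node.

\begin{theorem}\label{th:main}
Consider a factor graph in which each factor has at most $r$ nodes, each node lies in at most $\Delta$ factors of $\mathcal A$, and $G$ has tree-depth $d$.
There is a schedule with weights in $\{0,\frac12,1\}$ and of length at most
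\[
|V|+(r+1)\,|V|\,3^{(\Delta+1)d}
\]
that takes every $\bar\theta$ with flip-submodular terms to a vector $\theta$ with $\Phi(\theta)=\Phi^*$.
For submodular terms, the weights $0$ and $1$ suffice.
\end{theorem}

Tree-depth is $O(\log|V|)$ for bounded treewidth and $O(\sqrt{|V|})$ for planar graphs~\cite{Sparsity}.

The schedule is built from the following sequence of at most $r+1$ updates.
Let $q=(\alpha,v)\in E\subseteq J$ and $\lambda\in[0,1]$.

\begin{quote}
$\Push(E,q,\lambda)$: call $\AMSD(v,\omega)$ with $\omega_{\alpha v}=\lambda$ and $\omega_v=1-\lambda$;
then call $\Collect(u)$ for each $u\ne v$ with $(\alpha,u)\in E$, in a fixed order;
then call $\Collect(v)$.
\end{quote}

We call this a push {\em from} $v$.
The schedule of Theorem~\ref{th:main} calls $\Collect(i)$ once for each $i\in V$, and then runs $\Solve(J,V)$ from Algorithm~\ref{alg:solve}.
All tests in the algorithm concern only the graph, so it unrolls into a fixed list of updates.
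Informally, $E$ is the set of messages that may change, and nodes outside $W$ keep whatever they receive.

\begin{algorithm}[ht]
\caption{$\Solve(E,W)$, for $E\subseteq J$ and $W\subseteq V$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE if $W=\varnothing$, return
\STATE if $G[W]$ is disconnected, call $\Solve(E,W')$ for each component $W'$ and return
\STATE let $v\in W$ be the first node whose deletion lowers the tree-depth of $G[W]$
\STATE if no edge of $E$ ends at $v$, call $\Solve(E,W-v)$ and return
\STATE pick an edge $q=(\alpha,v)\in E$
\STATE $\Solve(E,W-v)$;\quad $\Solve(E-q,W)$;\quad $\Solve(E-q,W-v)$
\STATE $\Push(E,q,\frac12)$;\quad $\Solve(E-q,W)$;\quad $\Solve(E-q,W-v)$
\STATE $\Push(E,q,1)$;\quad $\Solve(E-q,W)$;\quad $\Solve(E-q,W-v)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Fractional weights are needed in general.
Weights $0$ and $1$ keep integer costs integer, but the triangle with $\bar\theta_i=x_i$ and $\bar\theta_{ij}=[x_i=x_j=0]$ has $\Phi^*=\frac32$.
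\end{remark}

To prove the theorem, we first restate the dual as an $\ell_1$ minimization over a polytope.
We then show that each level of the recursion faces a convex function of one variable whose only slopes are $0$, $1$ and $2$.
The push with weight $\frac12$ deals with slope $2$, and the push with weight $1$ deals with slope $1$.

\subsection{Flat states and pushes}

Fix $\bar\theta$ with flip-submodular terms.
Up to constants, each message has the form $m_{\alpha i}(x_i)=y_{\alpha i}(x_i-\frac12)$.
We call $y\in\mathbb R^J$ the {\em state}, and put
\[
w_i=\theta_i(1)-\theta_i(0)=\bar\theta_i(1)-\bar\theta_i(0)+\sum_{\alpha\ni i}y_{\alpha i},
\qquad N_W=\sum_{i\in W}|w_i| .
\]
Flipping a variable $i$ in the whole model commutes with AMSD updates, and negates $w_i$ and all $y_{\alpha i}$.

A factor $\alpha\in\mathcal A$ is {\em flat} if all its min-marginals are constant functions.
A state is flat if all $\alpha\in\mathcal A$ are flat.
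Calling $\Collect(i)$ once for each node makes any state flat.
Indeed, after $\Collect(i)$ each $\theta_\alpha$ with $\alpha\ni i$ is non-negative and has a zero for each label of $i$.
Later collections keep it non-negative and do not increase it, so these zeros remain.

Suppose that $\bar\theta_\alpha$ is submodular.
Then so is $\theta_\alpha$, and its minimizers are closed under $\wedge$ and $\vee$.
Hence $\alpha$ is flat if and only if both $\zero$ and $\one$ minimize $\theta_\alpha$.
This says that $(y_{\alpha i})_{i\in\alpha}$ lies in the base polytope of $\bar\theta_\alpha-\bar\theta_\alpha(\zero)$.
Every edge of a base polytope is parallel to a difference $e_i-e_j$ of unit vectors~\cite{Fujishige}.

For a flip-submodular term the same holds after flipping.
There is a labeling $\sigma_\alpha$ such that $\alpha$ is flat exactly when $\sigma_\alpha$ and $\one-\sigma_\alpha$ both minimize $\theta_\alpha$.
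The corresponding vectors $(y_{\alpha i})_{i\in\alpha}$ form a base polytope with some coordinates negated, which we denote by $B_\alpha$.
In a flat state,
\[
\min\theta_\alpha=\tfrac12\big(\bar\theta_\alpha(\sigma_\alpha)+\bar\theta_\alpha(\one-\sigma_\alpha)\big),\qquad
\min\theta_i=\tfrac12\big(\bar\theta_i(0)+\bar\theta_i(1)\big)-\tfrac12|w_i| .
\]
Therefore
\begin{equation}\label{eq:l1}
\Phi=\mathrm{const}-\tfrac12N_V\qquad\text{on flat states.}
\end{equation}

Call a polytope {\em tame} if each of its edges is parallel to some $e_i$ or $e_i\pm e_j$.
These are the bisubmodular polytopes, and the next lemma is known (see~\cite{BC}).
Appendix~\ref{app:tame} gives a short proof.

\begin{lemma}\label{lem:tame}
Tameness is preserved by
(a) faces, translations and Cartesian products;
(b) linear maps that send each $e_i$ to some $e_j$ or to $0$;
(c) non-empty intersections with half-spaces $\{y_i\ge c\}$ or $\{y_i\le c\}$.
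\end{lemma}

Given a flat state, let $K(E)$ be the set of flat states that agree with it outside $E$.
This is a coordinate section of $\prod_\alpha B_\alpha$, so it is tame.

\begin{lemma}\label{lem:push}
Apply $\Push(E,q,\lambda)$ with $q=(\alpha,v)$ to a flat state $y$, and let $I$ be the interval of values that coordinate $q$ takes on $K(E)$. Then:
\begin{itemize}
\item[(a)] the new state lies in $K(E)$;
\item[(b)] $N_W$ does not increase, for any $W\ni v$;
\item[(c)] the new value of coordinate $q$ is the point of $I$ nearest to $y_q-\lambda w_v$.
\end{itemize}
\end{lemma}

\begin{proof}
By flipping variables we may assume that $\theta_\alpha$ is submodular.
Flipping all variables preserves this, so we may also assume that $w_v\ge0$.
The other factors are flat and receive weight $0$, so they do not change.
Let $h=\theta_\alpha-\min\theta_\alpha$, so that $h\ge0$ and $h(\zero)=h(\one)=0$.
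Let $U=\{u\ne v\mid(\alpha,u)\in E\}$ and $s=\lambda w_v$.

The first update turns $h$ into $h+sx_v$.
Each subsequent call $\Collect(u)$ subtracts $t_ux_u$, where $t_u\ge0$ is the current minimum over labelings with $x_u=1$.
The function stays submodular and non-negative, keeps its zeros, and now has a zero with $x_u=1$.
Its zeros are closed under $\vee$.
So after $U$ is processed there is a zero $a$ that equals $1$ on $U$.
After $v$ is processed there is a zero $b$ that equals $1$ on $U\cup\{v\}$.

Let $h'$ be the final function, and let $t=\sum_{u\in U}t_u$. Then
\[
0=h'(b)=h(b)+s-t-t_v\ \ge\ s-t-t_v=h'(\one)\ \ge\ 0 .
\]
Thus $h'(\one)=0$, which proves (a), and $t=s-t_v\le w_v$.
Both $y_q$ and $|w_v|$ have decreased by $t$, while the other $w_u$ have changed by $t$ in total.
This proves (b).

If $t_v=0$ then $t=s$, and (c) holds.
If $t_v>0$ then $a_v=0$, because $a$ was a zero before the last collection.
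In any state of $K(E)$, factor $\alpha$ equals, up to a constant, a non-negative function
$h'+\tau x_v-\sum_{u\in U}\tau_ux_u$ with $\sum_u\tau_u=\tau$.
Its value at $a$ is $-\tau$, so $\tau\le0$.
Hence coordinate $q$ cannot be lowered further.
It has stopped at $\min I$, which proves (c).
\end{proof}

\subsection{Correctness of the recursion}

Every push inside $\Solve(E,W)$ is from a node of $W$ and uses a subset of $E$.
By Lemma~\ref{lem:push}, the call therefore stays in $K(E)$ and does not increase $N_{W'}$ for any $W'\supseteq W$.

\begin{proposition}\label{prop:solve}
Started at any flat state, $\Solve(E,W)$ ends at a minimizer of $N_W$ over $K(E)$.
If all terms are submodular, this remains true when line~7 is deleted from Algorithm~\ref{alg:solve}.
\end{proposition}

\begin{proof}
We use induction on $|E|+|W|$.
Line~1 is trivial.
In line~2 no factor meets two components, so the calls solve independent problems in disjoint sets of coordinates.
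In line~4, $w_v$ is constant on $K(E)$.
It remains to analyze lines 5--8.

Write $K=K(E)$ and $K_\eta=\{y\in K\mid y_q=\eta\}$.
Call a state {\em optimal} if it minimizes $N_W$ over $K$.
Once the state is optimal, it stays optimal.
Let
\[
F=\argmin_{K}N_{W-v}.
\]
By induction, $\Solve(E,W-v)$ maps $K$ into $F$, and it does not increase $N_W$.
So $F$ contains an optimal state.
Since $N_W=N_{W-v}+|w_v|$, it follows that
\begin{equation}\label{eq:lex}
\text{every minimizer of $|w_v|$ over $F$ is optimal.}
\end{equation}

\paragraph{The two closing calls.}
Each of lines 6--8 ends with $\Solve(E-q,W)$ and $\Solve(E-q,W-v)$.
Suppose that these calls start in $K_\eta$.
By induction, the first minimizes $N_W$ over $K_\eta$.
The second minimizes $N_{W-v}$ over $K_\eta$ without increasing $N_W$.
This has two consequences:
\begin{itemize}
\item[(i)] if $K_\eta$ contains an optimal state, the result is optimal;
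\item[(ii)] if $K_\eta$ meets $F$, the result lies in $F\cap K_\eta$ and minimizes $|w_v|$ there.
\end{itemize}

\paragraph{The shape of $F$.}
Let $\Lambda$ map a state to the vector with coordinates $y_q$, $z=w_v-y_q$, and $w_i$ for $i\ne v$.
Each coordinate of $y$ contributes to exactly one of these, with coefficient $1$.
So $\Lambda(K)$ is tame by Lemma~\ref{lem:tame}.

The sum $N_{W-v}$ of convex functions is constant on the convex set $F$, so each of its terms $|w_i|$ is affine on $F$.
Hence there are signs $\epsilon_i$, $i\in W-v$, with $\epsilon_iw_i\ge0$ on $F$.
Intersect $\Lambda(K)$ with these half-spaces.
Then $\Lambda(F)$ is the face of the intersection on which $\sum\epsilon_iw_i$ is smallest.
Thus $\Lambda(F)$ is tame, and so is its projection to the plane $(y_q,z)$.

Since $w_v=y_q+z$, each edge of the (possibly degenerate) polygon
\[
Q=\{(y_q,w_v)\mid y\in F\}
\]
is vertical or has slope $0$, $1$ or $2$.
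Let $\ell(\eta)=\min\{w\mid(\eta,w)\in Q\}$ be its lower boundary, and let $\eta_0$ be the left end of the domain of $\ell$.
The function $\ell$ is convex and piecewise linear, with slopes in $\{0,1,2\}$.
In particular, $\ell(\eta_0)$ is the minimum of $w_v$ over $F$.

\paragraph{Removing the slopes.}
For $c\in\{0,1,2\}$, say that a state has property $P_c$ if it lies in $F$, satisfies $w_v=\ell(y_q)>0$, and all slopes of $\ell$ to the left of $y_q$ are at most $c$.
A state with property $P_0$ has $w_v=\ell(\eta_0)>0$, so it is optimal by~\eqref{eq:lex}.

By (ii), the state after line~6 lies in $F$ and minimizes $|w_v|$ on its vertical section of $Q$.
If $w_v=0$, it is optimal.
Otherwise, flipping all variables if necessary, we may assume that $w_v>0$.
The state then has property $P_2$.
So it suffices to prove the following claim for $c=2$ and $c=1$.

\begin{quote}
If the state has property $P_c$, then after $\Push(E,q,1/c)$ and the two closing calls it is optimal or has property $P_{c-1}$.
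\end{quote}

Let $\eta$ be the value of $y_q$ before the push.
By Lemma~\ref{lem:push}(c), its value afterwards is
\[
\eta'=\max\{\eta-\ell(\eta)/c,\ \min I\}.
\]
Note that $\min I\le\eta_0$. There are two cases.

{\em Case 1: $\eta'\le\eta_0$.}
The bound on the slopes gives
\[
\ell(\eta_0)\ \ge\ \ell(\eta)-c(\eta-\eta_0)\ \ge\ c(\eta_0-\eta')\ \ge\ \eta_0-\eta'\ \ge\ 0 .
\]
By~\eqref{eq:lex}, a state $y^*\in F$ that projects to $(\eta_0,\ell(\eta_0))$ is optimal.
Choose $\lambda\in[0,1]$ with $\lambda\ell(\eta_0)=\eta_0-\eta'$.
By Lemma~\ref{lem:push}, applying $\Push(E,q,\lambda)$ to $y^*$ would give an optimal state in $K_{\eta'}$.
So $K_{\eta'}$ contains an optimal state, and the closing calls find one by (i).

{\em Case 2: $\eta'>\eta_0$.}
Now $\eta'=\eta-\ell(\eta)/c$, the set $K_{\eta'}$ meets $F$, and
\begin{equation}\label{eq:slope}
\ell(\eta')\ \ge\ \ell(\eta)-c(\eta-\eta')=0 .
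\end{equation}
By (ii), the closing calls end at a state of $F$ that projects to $(\eta',\ell(\eta'))$.
If $\ell(\eta')=0$, this state is optimal.
Otherwise~\eqref{eq:slope} is strict, so $\ell$ has a slope smaller than $c$ somewhere on $[\eta',\eta]$.
The slopes are integers and $\ell$ is convex, so all slopes to the left of $\eta'$ are at most $c-1$.
This proves the claim.

\paragraph{Submodular terms.}
In this case $\sum_{i\in\alpha}y_{\alpha i}$ is constant on each $B_\alpha$, so the coordinates of $\Lambda$ have a constant sum on $K$.
All edges of $\Lambda(F)$ are then parallel to differences of unit vectors.
Hence $Q$ has no edge of slope $2$, and after line~6 the state is optimal or already has property $P_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Calling $\Collect$ at all nodes makes a state flat without decreasing $\Phi$.
So $\Phi^*$ is attained at a flat state, and our schedule starts $\Solve(J,V)$ at a flat state.
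By Proposition~\ref{prop:solve} and~\eqref{eq:l1}, it ends with $\Phi=\Phi^*$.
Without line~7 it uses only the weights $0$ and $1$.

For the length, we show by induction on $|W|$ that $\Solve(E,W)$ makes at most $|W|\,3^{(\Delta+1)d'}$ pushes, where $d'$ is the tree-depth of $G[W]$.
This bound adds up over components, so let $G[W]$ be connected.
Every call $\Solve(\cdot,W-v)$ makes at most $t=(|W|-1)\,3^{(\Delta+1)(d'-1)}$ pushes.
Let $T_j$ be the largest number of pushes when $j$ edges of $E$ end at $v$.
Then $T_0\le t$ and $T_j\le3T_{j-1}+4t+2$.
For $j\le\Delta$ this gives
\[
T_j\le3^j(3t+1)\le3^{\Delta+1}(t+1)\le|W|\,3^{(\Delta+1)d'} .
\]
Each push has at most $r+1$ updates, and the theorem follows. \qed

\begin{remark}
For submodular terms the analogy with dynamic programming goes further: from a flat state, $\Solve(J,V-v)$ computes the exact min-marginal at $v$.
This is trivial if $v$ is isolated.
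Otherwise take $E=J$ and $W=V$ in the proof of Proposition~\ref{prop:solve}, where the argument about $F$ applies to any node $v$.
An edge of $\Lambda(F)$ that changed $w_v$ would change exactly one other $w_i$, and hence $N_{V-v}$.
So $w_v$ is constant on $F$, and all states of $F$ are optimal.
Since $F$ does not depend on $\bar\theta_v$, they remain optimal when either label of $v$ is given a large cost.
The LP is tight for submodular terms~\cite{Werner10}, and therefore
$\theta_v(a)+\sum_{\gamma\ne v}\min\theta_\gamma=\min\{f(x)\mid x_v=a\}$.
\end{remark}

\section{Other Boolean terms}\label{sec:dichotomy}

We now show that no other Boolean term can be allowed in Theorem~\ref{th:main}, even with much stronger updates.
A {\em forest step} is any change of the messages that does not decrease $\Phi$ and is confined to a set $J'\subseteq J$ containing no cycle of the factor graph.
AMSD and MPLP updates are forest steps.
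So are tree-block updates, with any choice of the block maximizer~\cite{SontagJaakkola,Tourani}.

Let $\Gamma$ be a set of real-valued functions of Boolean variables.
A {\em $\Gamma$-instance} is a cost vector in which each $\bar\theta_\alpha$, $\alpha\in\mathcal A$, is a function from $\Gamma$ plus unary terms.
The terms $\bar\theta_i$ are arbitrary.

\begin{theorem}\label{th:unbounded}
Suppose that $g$ is not flip-submodular.
There are a factor graph and a bounded family of $\{g\}$-instances $\theta^\varepsilon$ on it, $0<\varepsilon\le1$, with the following property.
Every sequence of forest steps from $\theta^\varepsilon$ to a $J$-consistent vector has length $\Omega(\log(1/\varepsilon))$ as $\varepsilon\to0$.
The same holds for a family of pairwise models with at most three labels per node.
\end{theorem}

Together with Theorem~\ref{th:main}, this gives a dichotomy.

\begin{corollary}
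The following are equivalent.
\begin{itemize}
\item[(a)] Every function in $\Gamma$ is flip-submodular.
\item[(b)] Every factor graph has a schedule that is exact for its $\Gamma$-instances.
\item[(c)] For every factor graph there is a number $T$ such that each of its $\Gamma$-instances can be made $J$-consistent by at most $T$ forest steps, which may depend on the instance.
\end{itemize}
\end{corollary}

The proof constructs a $J$-consistent vector that is not optimal and has no better $J$-consistent vector nearby.
An ascent that starts just above it must travel a fixed distance, and each step can only multiply the distance by a constant.

\subsection{The instance}

Call a set of three Boolean vectors a {\em one-hot triple} if each of them has a {\em private} coordinate, in which it differs from both others.
The next lemma is proved in Appendix~\ref{app:triple}.

\begin{lemma}\label{lem:triple}
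If $g$ is not flip-submodular, then $\argmin(g+L)$ is a one-hot triple for some linear function $L$.
\end{lemma}

Let $S$ be a set of two or three Boolean nodes.
A {\em gadget} for $S$ is a model on $S$ and some additional nodes such that:
\begin{itemize}
\item its factor graph is a tree;
\item its unary terms are zero, and its other terms have minimum zero;
\item it has exactly $|S|$ labelings of zero energy, and their restrictions to $S$ are the $|S|$ unit vectors.
\end{itemize}
A pairwise gadget is easy to give.
Add one node $u$ with label set $S$, and for each $i\in S$ add the term $\big[x_i\ne[x_u=i]\big]$.

Gadgets can also be built from $g$.
Take $g+L$ from Lemma~\ref{lem:triple}, shifted to have minimum zero, and fix a private coordinate for each of its three minimizers.
Two of the minimizers have the same value in their private coordinates.
Exclude the third by a unary penalty on its private coordinate.
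On their two private coordinates, the remaining minimizers equal $(1,0)$ and $(0,1)$.
This is a gadget for $|S|=2$, and it expresses negation.
For $|S|=3$, take $g+L$ and attach a negation to each private coordinate whose private value is $0$.

Now take eight Boolean {\em core} nodes and the eight sets
\begin{equation}\label{eq:clauses}
\{1,3\},\ \{2,3\},\ \{4,5\},\ \{1,2,4\},\ \{3,5,6\},\ \{6,7\},\ \{7,8\},\ \{6,8\}.
\end{equation}
Let $\theta^\circ$ be the model consisting of one gadget for each set, with disjoint additional nodes.
Then $\Phi(\theta^\circ)=0$.
We need two facts about the sets~\eqref{eq:clauses}.

\begin{itemize}
\item[F1] {\em The equations $\sum_{i\in S}z_i=1$ have the unique solution $z=(-\frac12,-\frac12,\frac32,2,-1,\frac12,\frac12,\frac12)$.}

The last three sets give $z_6=z_7=z_8=\frac12$.
The first four give $z_1=z_2=1-z_3$, $z_4=2z_3-1$ and $z_5=2-2z_3$.
The fifth then gives $z_3=\frac32$.
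In particular, the $8\times8$ incidence matrix is invertible.

\item[F2] {\em Let $R_1,\dots,R_8\subseteq\{0,1\}$ be non-empty. Suppose that for all $S$ and $i\in S$, each label in $R_i$ extends to a unit vector in $\prod_{j\in S}R_j$. Then every $R_i$ equals $\{0,1\}$.}

The last three sets force $R_6=R_7=R_8=\{0,1\}$.
From $1\in R_6$ we get $0\in R_3,R_5$, and hence $1\in R_1,R_2,R_4$.
The set $\{1,2,4\}$ now gives $0\in R_1,R_2,R_4$, and hence $1\in R_3,R_5$.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:unbounded}}

For each factor $\gamma$, let $Z_\gamma$ be the set of restrictions to $\gamma$ of the zero-energy labelings of a gadget containing $\gamma$.
For a core node this is $\{0,1\}$, whichever gadget is used.
Thus $Z_\alpha$ projects onto $Z_i$ for all $(\alpha,i)\in J$.
We measure the distance of $\theta=\theta^\circ[m]$ from $\theta^\circ$ by
\[
s(\theta)=\sum_{\gamma\in\mathcal F}\ \max_{x_\gamma\in Z_\gamma}\big(\theta_\gamma(x_\gamma)-\min\theta_\gamma\big).
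\]

\begin{lemma}\label{lem:isolated}
There are constants $C>1$ and $\delta>0$ such that:
\begin{itemize}
\item[(a)] a forest step from $\theta$ to $\theta'$ gives $s(\theta')\le C\,s(\theta)$;
\item[(b)] if $\theta=\theta^\circ[m]$ is $J$-consistent and $s(\theta)<\delta$, then $\Phi(\theta)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We make the argument of~\cite[Proposition~6]{SRMP} quantitative.
For each forest $J'$, fix distributions $\mu_\gamma$ with supports $Z_\gamma$ that satisfy the marginal constraints of $J'$.
They can be chosen one edge at a time, because $Z_\alpha$ projects onto $Z_i$.
Changing the messages on $J'$ leaves $\sum_\gamma\langle\theta_\gamma,\mu_\gamma\rangle$ unchanged.
So the step does not increase
\[
D(\theta)=\sum_\gamma\langle\theta_\gamma,\mu_\gamma\rangle-\Phi(\theta).
\]
Let $1/C$ be the smallest positive probability used for any of the finitely many forests.
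Then $s/C\le D\le s$, which proves (a).

(b) Let $h_S$ be the sum of the terms $\theta_\gamma$ in the gadget for $S$, excluding the unary terms of core nodes.
Define $h^\circ_S$ from $\theta^\circ$ in the same way.
Messages to the additional nodes cancel in this sum.
So there are numbers $p_{Si}$ such that, for all $S$ and all core nodes $i$,
\begin{equation}\label{eq:gadget}
h_S=h_S^\circ-\sum_{i\in S}p_{Si}x_i+\mathrm{const},\qquad
\theta_i=\sum_{S\ni i}p_{Si}x_i+\mathrm{const},
\end{equation}
and all these constants sum to zero.
Evaluating~\eqref{eq:gadget} at the zero-energy labelings gives
\[
|p_{Si}-p_{Sj}|\le s(\theta)\quad(i,j\in S),\qquad \Big|\sum_{S\ni i}p_{Si}\Big|\le s(\theta).
\]
The incidence matrix is invertible by F1, so the left-hand sides all vanish only if $p=0$.
Hence $\|p\|=O(s(\theta))$.
We can therefore choose $\delta$ so that, when $s(\theta)<\delta$, every minimizer of $h_S$ is a zero of $h^\circ_S$.

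Let $(R_\gamma)$ witness the $J$-consistency of $\theta$.
A gadget is a tree, so each label in $R_i$, $i\in S$, extends to a labeling of the gadget whose restrictions all lie in the sets $R_\gamma$.
This labeling minimizes every term of $h_S$.
It is thus a zero of $h_S^\circ$, and restricts to a unit vector on $S$.
By F2, $R_i=\{0,1\}$ for all core nodes.
Extending the label $1$ of each $i\in S$ now gives every zero of $h^\circ_S$.
So $Z_\gamma\subseteq R_\gamma$ for all $\gamma$, which means that $s(\theta)=0$ and $p=0$.
Consequently $\Phi(\theta)$ is the sum of the constants in~\eqref{eq:gadget}, which is zero.
\end{proof}

The LP optimum of $\theta^\circ$ is positive.
Otherwise there would be a feasible $\mu$ of cost zero.
On each gadget, which is a tree, $\mu$ would come from a distribution on the zero-energy labelings.
Then $z_i=\mu_i(1)$ would be a non-negative solution of the equations in F1, which is impossible.

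Choose $m^*$ with $\Phi(\theta^\circ[m^*])>0$, and let $\theta^\varepsilon=\theta^\circ[\varepsilon m^*]$.
Reparameterization adds only unary terms, so $\theta^\varepsilon$ is an instance of the required kind.
We have $s(\theta^\varepsilon)=O(\varepsilon)$, and $\Phi(\theta^\varepsilon)>0$ by concavity.
After $t$ forest steps, $\Phi$ is still positive and $s=O(C^t\varepsilon)$.
If the result is $J$-consistent, then $s\ge\delta$ by Lemma~\ref{lem:isolated}(b).
Hence $t=\Omega(\log(1/\varepsilon))$. \qed

\section{Pairwise models with three or more labels}\label{sec:cycle}

Theorem~\ref{th:unbounded} uses one particular graph and an infinite family of instances.
For AMSD updates with three labels, any cycle and a single instance are enough.

\begin{theorem}\label{th:cycle}
Let $G$ contain a cycle of length $n$, and let every node have $k\ge3$ labels.
There is a pairwise cost vector on $G$ with the following properties.
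\begin{itemize}
\item[(a)] After any $t$ AMSD updates, with any weights, the vector $\theta$ is not $J$-consistent, and
\[
\Phi^*-\Phi(\theta)\ \ge\ \sin\frac{2\pi}{k}\,\Big(\cos\frac\pi k\Big)^{\lceil t/(n-1)\rceil}.
\]
\item[(b)] If $G$ is the cycle itself, the updates with the TRW-S weights give
\[
\Phi^*-\Phi(\theta)\le4n\Big(\cos\frac\pi k\Big)^{j-1}
\]
after $j\ge1$ passes of $n-1$ updates each.
\end{itemize}
In particular, a graph has an exact schedule for all pairwise costs with $k\ge3$ labels if and only if it is a forest.
\end{theorem}

We encode the messages as the vertices of a polygon around the origin.
An update cuts corners off this polygon, while $J$-consistency requires it to shrink to a point.

\subsection{Proof of Theorem~\ref{th:cycle}(a)}

Number the nodes of the cycle $1,\dots,n$ and identify the labels with $\mathbb Z_k$.
Let $\zeta=\exp(2\pi\sqrt{-1}/k)$, and for $p\in\mathbb C$ let $u_p(a)=\operatorname{Re}(p\zeta^a)$.
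Consider sequences $(p_s)_{s\in\mathbb Z}$ with $|p_s|\le1$ and $p_{s+2n}=\zeta p_s$.
We say that $\theta$ is {\em described} by such a sequence if the following hold.
\begin{itemize}
\item The edges of the cycle have the terms
\begin{align*}
\theta_{i,i+1}(a,b)&=3\,[b\ne a]-u_{p_{2i}}(a)+u_{p_{2i+1}}(b)\qquad(1\le i<n),\\
\theta_{n,1}(a,b)&=3\,[b\ne a+1]-u_{p_{2n}}(a)+u_{p_1}(b).
\end{align*}
\item Every other edge term is a sum of two unary functions, one for each endpoint.
\item The sum of $\theta_i$ and these unary functions of $x_i$ is $u_{p_{2i}-p_{2i-1}}$ if $i$ is on the cycle, and zero otherwise.
\end{itemize}
Our instance has $p_1=\dots=p_{2n}=1$, with all unary terms and all edges off the cycle equal to zero.
It is a reparameterization of the non-negative cost vector with $p=0$.
Uniform distributions on the unpenalized pairs of labels have cost zero, so $\Phi^*=0$.

\paragraph{Effect of an update.}
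Since $|u_{p_s}|\le1$, the min-marginals of a cycle edge are attained only at unpenalized pairs.
The two cycle edges at node $i$ therefore have min-marginals $u_{p_{2i-1}-p_{2i-2}}$ and $u_{p_{2i+1}-p_{2i}}$.
For the edge $(n,1)$ this uses $u_p(a+1)=u_{\zeta p}(a)$.
Hence $\AMSD(i,\omega)$ collects $u_D$, where $D=p_{2i+1}-p_{2i-2}$.
Let $\omega_-$ and $\omega_+$ be the weights of the cycle edges before and after $i$.
The new vector is described by
\begin{equation}\label{eq:cut}
p_{2i-1}:=p_{2i-2}+\omega_-D,\qquad p_{2i}:=p_{2i+1}-\omega_+D,
\end{equation}
extended by $p_{s+2n}=\zeta p_s$.
As $\omega_-+\omega_+\le1$, the two new points lie, in order, on the segment from $p_{2i-2}$ to $p_{2i+1}$.
In particular $|p_s|\le1$ is preserved.
Updates at nodes off the cycle do not change $p$.

\paragraph{An invariant.}
All $p_s$ stay non-zero, and they have arguments $\varphi_s\in\mathbb R$ with
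\[
\varphi_s\le\varphi_{s+1},\qquad\varphi_{s+2n}=\varphi_s+2\pi/k .
\]
This holds initially.
In~\eqref{eq:cut}, the arguments of the two ends of the segment differ by at most $2\pi/k<\pi$.
So the segment avoids the origin and the argument is non-decreasing along it, which preserves the invariant.

\paragraph{No $J$-consistency.}
Suppose that $\theta$ is $J$-consistent.
Minimizers of the cycle edges are unpenalized, so $R_1=\dots=R_n$ and $R_1=R_n+1$.
Thus all these sets equal $\mathbb Z_k$, and every factor has constant min-marginals at the nodes of the cycle.
It follows that each function $u_{p_{s+1}-p_s}$ is constant.
For $k\ge3$ this forces $p_{s+1}=p_s$ for all $s$, contradicting $p_{2n+1}=\zeta p_1\ne p_1$.

\paragraph{The rate.}
Let $\rho=\min_s|p_s|$, which is initially $1$.
A block of at most $n-1$ updates misses some node $j$ of the cycle.
By~\eqref{eq:cut}, during this block the points $p_{2j},\dots,p_{2j+2n-1}$ stay in the convex hull of their starting positions.
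Those positions lie in a sector of angle $2\pi/k$, so their projections on its bisector are at least $\rho\cos(\pi/k)$.
These points form a full period of the sequence.
Hence after $t$ updates, $\rho\ge\cos(\pi/k)^{\lceil t/(n-1)\rceil}$.

For any $p$ we have $\min_au_p(a)\le-|p|\cos(\pi/k)$. Therefore
\[
-\Phi(\theta)\ \ge\ -\sum_{s=1}^{2n}\min u_{p_{s+1}-p_s}
\ \ge\ \cos\frac\pi k\;|p_{2n+1}-p_1|\ =\ \sin\frac{2\pi}k\;|p_1| .
\]
Since $|p_1|\ge\rho$, this proves (a). \qed

\subsection{Proof of Theorem~\ref{th:cycle}(b)}

For the order $1,\dots,n$, the TRW-S weights in the form given in~\cite{SRMP} are as follows.
The first node of a pass gives weight $\frac12$ to each of its edges.
Each intermediate node gives weight $1$ to the edge ahead of it.
The update at the last node can be skipped, because the next pass begins at that node.

By~\eqref{eq:cut}, the first forward pass sets $p_1=\dots=p_{2n-2}=c_1$, where $c_1=\frac12(1+\zeta^{-1})$.
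The backward pass then sets $p_3=\dots=p_{2n}=c_2$, where $c_2=\frac12(1+\zeta)c_1$.
This pattern repeats, with $|c_j|=\cos(\pi/k)^j$.
After $j$ passes we have $|p_s|\le\cos(\pi/k)^{j-1}$ for all $s$, and so
\[
-\Phi(\theta)\le\sum_{s=1}^{2n}|p_{s+1}-p_s|\le4n\cos(\pi/k)^{j-1}.
\]
This proves (b). \qed

\begin{remark}
For $k=2$ the segment in~\eqref{eq:cut} can pass through the origin, and the weight $\frac12$ lands exactly on it.
This is the role of line~7 in Algorithm~\ref{alg:solve}.
\end{remark}

\section{Conclusions}

With weights that vary between updates, a fixed finite schedule can be exact far beyond trees.
For Boolean variables the graph is no obstacle, and flip-submodularity of the terms is the precise condition.
For general pairwise costs with three or more labels, one cycle already prevents termination.

Two questions remain open.
The first is whether the schedule of Theorem~\ref{th:main} can have polynomial length on all graphs; we know no superpolynomial lower bound, even for graph cuts.
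The second is whether exact schedules exist for submodular terms on more than two ordered labels.
Neither of our obstructions applies to them, but our recursion does not apply either, since it treats each message as a single number.

\appendix

\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

Part (a) is immediate.

(b) The preimage of an edge of the image is a face, and some edge of this face is not mapped to a point.
So every edge of the image is parallel to the image of an edge.
A non-zero image of $e_i$ or $e_i\pm e_j$ is a multiple of a vector of the same form.

(c) An edge of the intersection either lies in an edge of the polytope, or is the intersection of the hyperplane $\{y_i=c\}$ with a two-dimensional face not contained in it.
In the second case, the directions of the face are spanned by two edge directions $a$ and $b$ of the allowed form.
If $a_i=0$ or $b_i=0$, the new edge is parallel to that vector.
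Otherwise it is parallel to $a_ia-b_ib$.
Coordinate $i$ cancels in this vector, leaving a sum of at most two signed unit vectors. \qed

\section{Proof of Lemma~\ref{lem:triple}}\label{app:triple}

Call a set of the form $\argmin(g+L)$, with $L$ linear, a {\em cell}, and identify it with its convex hull.
Cells are the projections of the lower faces of the polytope $\operatorname{conv}\{(x,g(x))\}$.
So faces of cells are cells, and every cell lies in a full-dimensional cell.
Every single Boolean point is a cell.
A {\em diameter} of a cell $P$ is a pair of its Boolean points that differ in every coordinate which is not constant on $P$.

Assume that no cell is a one-hot triple. We show that $g$ is flip-submodular.

\paragraph{Every cell has a diameter.}
Let $P$ be a minimal cell without one. Then $\dim P\ge2$.
Each facet of $P$ has a diameter, and this is not a diameter of $P$.
So some coordinate is constant on the facet but not on $P$, and the facet has the form $P\cap\{x_i=c\}$.

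Suppose that $P$ has a triangular face, possibly $P$ itself.
For each vertex of the triangle, some facet of $P$ contains the opposite edge but not that vertex.
This gives the vertex a private coordinate, so the triangle is a one-hot triple, contrary to our assumption.

A plane projects injectively onto some pair of coordinates.
It therefore contains at most four Boolean points, and four such points form a parallelogram.
So all two-dimensional faces of $P$ are parallelograms.
A polytope whose two-dimensional faces are all centrally symmetric is itself centrally symmetric~\cite[Section~7.3]{Ziegler}.
The center of $P$ equals $\frac12$ in each non-constant coordinate.
Hence any two opposite vertices form a diameter, a contradiction.

\paragraph{After flipping, full-dimensional cells are lattices.}
We use the following observation.
\begin{quote}
$(*)$ If $a$ and $b$ lie in a common cell, and a cell $P$ contains points $a',b'$ with $a'+b'=a+b$, then $a,b\in P$.
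\end{quote}
Indeed, the first cell gives $g(a)+g(b)\le g(a')+g(b')$.
So $a$ and $b$ also minimize the function $g+L$ that defines $P$.

A diameter of a full-dimensional cell is a pair of complementary points.
Flip variables so that one such pair is $\{\zero,\one\}$.
By $(*)$, every full-dimensional cell contains $\zero$ and $\one$.
Hence every Boolean point shares a cell with $\zero$ and $\one$.

Let $P$ be full-dimensional, let $a,b\in P$, and let $c=a\vee b$.
The face $\{x\in P\mid x\le c\}$ contains $\zero$, $a$ and $b$.
So the two points of its diameter sum to $c=\zero+c$, and $c\in P$ by $(*)$.
In the same way, $a\wedge b\in P$.

\paragraph{Submodularity.}
Suppose that the flipped function is not submodular.
Then there are incomparable points $a,b$ that differ in exactly two coordinates and satisfy
\begin{equation}\label{eq:violation}
g(a)+g(b)<g(a\wedge b)+g(a\vee b).
\end{equation}
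Choose $L$ so that $g+L$ takes equal values at $a$ and $b$, takes equal values at $a\wedge b$ and $a\vee b$, and is much larger away from these four points.
This shows that $\{a,b\}$ is a cell.
A full-dimensional cell containing it contains all four points.
So the two sides of~\eqref{eq:violation} are equal, a contradiction. \qed

\end{document}
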